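# One Sketch for All Bandwidths: Asymptotically Minimax Kernel Features from Data-Adaptive Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li (2021a) proposed storing a single quantized sketch of each data point and building Gaussian kernel features from it for any tuning parameter γ. Their features deteriorate when γ is large, and they expected a sketch shared by all γ to be less accurate than one designed for a single γ. We determine the limit of this approach when the quantizer may depend on the data distribution. Our measure of distortion is the largest mean squared error incurred in predicting a unit-norm function of the kernel's Hilbert space from the sketch.

Every distribution on $\mathbb R^d$ has one $B$-bit sketch whose distortion is at most $(1+o(1))/(2e^2B\ln2)$ for all γ at once, as $B\to\infty$. When $d\ge 2B\ln 2+2$, the constant is optimal in the worst case over distributions, even among sketches designed for a single γ. The same sketch attains the optimal constant for each fixed nonconstant scale mixture of Gaussian kernels. Its codebook is exponentially large in $B$. An explicit variant based on quantized random projections has distortion $O(1/B)$ and shares only $O(Bd)$ numbers. Adaptation is necessary: for $d\ge2$ and unrestricted γ, every distribution-independent sketch has worst-case distortion at least $1/20$.

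## 1 Introduction

We consider the Gaussian kernel on $\mathbb R^d$ and its scale mixtures,

$$K_\gamma(x,y)=e^{-\gamma^2|x-y|^2/2},\qquad K=\int K_\gamma\,d\Psi(\gamma),\tag{1}$$

where Ψ is a probability measure on $[0,\infty)$. Let $\mathcal K$ be the class of these mixtures. It consists of the normalized continuous radial kernels that are positive definite in every dimension (Schoenberg, 1938).

Random Fourier features (RFF) turn learning with $K_\gamma$ into linear learning (Rahimi and Recht, 2007), and they can be quantized to save memory (Zhang et al., 2019; Zhang et al., 2021; Li and Li, 2021b). The stored codes then depend on γ, so tuning γ requires many sets of codes. The QRP-RFF scheme of Li and Li (2021a) stores quantized random projections (QRP) instead, and applies the non-linearity afterwards. One sketch then serves every γ. Its authors point to two drawbacks: information is lost at large γ, and accuracy is lower than with codes made for a known γ.

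We ask whether every one-sketch-for-all scheme has these drawbacks. The first is unavoidable if the quantizer ignores the data distribution (Proposition 1). If the quantizer adapts to the distribution, both disappear to first order in the minimax sense. Define

$$A(K)=\max_{R>0}\int\gamma^2R^2e^{-\gamma^2R^2}\,d\Psi(\gamma)\le\frac1e.\tag{2}$$

This equals $1/e$ for Gaussian kernels, $1/(2e)$ for Laplace kernels and $1/4$ for Cauchy kernels, at every bandwidth. We prove that, in dimension $d\ge2B\ln2+2$, the minimax distortion of a $B$-bit sketch designed for $K$ is

$$\frac{A(K)+o(1)}{2eB\ln2},$$

and that for each distribution **a single sketch meets this bound for all $K\in\mathcal K$** (Theorems 1 and 2). The $o(1)$ term is bounded by a function of $B$ alone.

The closest earlier results concern *covariance loss*, introduced by Boedihardjo et al. (2021) and resolved up to a constant by Jain et al. (2022). In kernel form, any one positive definite kernel bounded by 1 is within $\pi/\sqrt B$ in $L^2$ of its block average over some partition with $2^B$ cells (Boedihardjo et al., 2023, Theorem 5.6). That partition depends on the kernel, and intersecting the partitions for several bandwidths adds up their bit costs. Our partition serves all of $\mathcal K$, under a criterion that implies the $L^2$ bound (Remark 1). Metric compression (Indyk and Wagner, 2021) also serves all bandwidths, since it preserves every distance, but its cost per point grows with the size and aspect ratio of the dataset.

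### 1.1 Practical significance

Suppose a server compresses its data before a kernel has been chosen. Later, a kernel predictor $f$ turns out to have root mean squared error $r$ on the uncompressed data. If the sketch has distortion $D$, some predictor that sees only the sketch has error at most $r+\|f\|\sqrt D$, where $\|f\|$ is the kernel norm. By our results, knowing the kernel in advance would not have improved the leading term of the worst-case $D$.

The optimal sketch is an existence result, as is usual in rate-distortion theory. We therefore also give an explicit scheme, *anchored QRP*, that is optimal within a constant factor (Theorem 3). It subtracts a nearby anchor from each point before projecting and quantizing.

## 2 Backgrounds: Distortion of a Sketch

Let $X$ have a Borel distribution μ on $\mathbb R^d$. A **$B$-bit sketch** is a measurable map $M=M(X,\omega)$ with at most $2^B$ values. The seed ω is independent of $X$ and known to the decoder. We write $L=B\ln2$, and $C$ denotes absolute constants that may change from line to line.

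Let φ be a feature map of $K$, so that $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$. The unit ball of the reproducing kernel Hilbert space consists of the functions $f=\langle\theta,\varphi(\cdot)\rangle$ with $|\theta|\le1$. For the Gaussian kernel, $|\varphi_\gamma(x)-\varphi_\gamma(y)|\le\gamma|x-y|$.

**Definition 1.** *The distortion of $M$ for $K$ under μ is*

$$D(K,M)=\sup_{\|f\|_K\le1}\mathbb E\big(f(X)-\mathbb E[f(X)\mid M,\omega]\big)^2 .$$

The best features that can be built from the sketch are thus the centroids $\mathbb E[\varphi(X)\mid M,\omega]$, as in Lloyd-Max quantization.

**Dual form.** Call $g=g(X,\omega)$ *invisible* if $\mathbb E[g\mid M,\omega]=0$. Exchanging the suprema over θ and $g$ gives

$$D(K,M)=\sup\big\{|\mathbb E[g\,\varphi(X)]|^2:\ g\text{ invisible},\ \mathbb Eg^2\le1\big\}.\tag{3}$$

With primes denoting an independent copy, $|\mathbb E[g\varphi(X)]|^2=\mathbb E[gg'K(X,X')]$. This expression is linear in $K$.

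**Schur test.** For a symmetric kernel $H$ and a finite measure ν, the inequality $2|g(x)g(y)|\le g(x)^2+g(y)^2$ gives

$$\iint g(x)g(y)H(x,y)\,d\nu(x)\,d\nu(y)\le\sup_x\int|H(x,y)|\,d\nu(y)\cdot\int g^2d\nu.\tag{4}$$

## 3 Anchored Schemes

Both of our schemes first cut μ into pieces. Let $\mathcal B(c,R)$ denote a closed ball.

> **Algorithm 1: Peeling**
>
> **Input:** μ, a threshold $\delta\in(0,1)$, and one of the two rules below.
>
> Set $\nu_1=\mu$. For $i=1,2,\dots$, while $\nu_i(\mathbb R^d)>\delta$:
>
> 1. Let $\rho_i$ be the least radius of a ball with $\nu_i$-mass at least δ.
> 2. Choose a ball $\mathcal B(c_i,R_i)$.
>    - *Rule I:* take a ball of radius $\rho_i$ and mass at least δ.
>    - *Rule II:* maximize $\nu_i(\mathcal B(c,R))/R^a$ over all $c$ and all $R\ge\rho_i/L$, where $a=L^{4/5}$. If $\rho_i=0$, use Rule I.
> 3. Let $S_i$ be this ball minus the earlier balls. Let $\nu_{i+1}$ be the restriction of $\nu_i$ to the complement of $S_i$.
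>
> **Output:** the pieces $S_i$, their anchors $c_i$, and the remainder $S_0$.

The extrema are attained. Indeed, the mass of a closed ball is upper semicontinuous in $(c,R)$. Nearly optimal balls have bounded radius and mass bounded below, so their centers are bounded too. Note that $\rho_1\le\rho_2\le\cdots$ and $\mu(S_0)\le\delta$.

Rule I resembles the density nets of Chan et al. (2006). Rule II is a variational form of the idea of splitting data into pseudorandom spherical pieces, which comes from data-dependent hashing (Andoni and Razenshteyn, 2015). Coding the residual from an anchor is standard in similarity search (Jégou et al., 2011).

**The optimal sketch** uses Rule II. It stores the index of the piece, a code for the direction of $x-c_i$, and a few quadratic functions of that direction. Rule II makes each piece either negligibly small or similar to a high-dimensional sphere. On such a sphere, only the linear term of the kernel is expensive to encode. Changing γ merely rescales that term, so one code serves every γ. Section 4.5 gives the parameters.

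**Anchored QRP** uses Rule I with $\delta=1/k$, for an integer $k\ge2$. Let $J$ be the least integer with $4^J\ge2\ln k$. For $0\le j\le J$, put $k_j=\lceil k/4^j\rceil$ and $h_j=2^{-j}$. The seed consists of independent standard Gaussian matrices $W_j\in\mathbb R^{2k_j\times d}$ and dithers $\tau_j$ uniform on $[-h_j/2,h_j/2]^{2k_j}$. A point $x$ is encoded in three steps:

1. Store the index $i$ with $x\in S_i$, and stop if $i=0$.
2. Form $u=(x-c_i)/\rho_i$, taking $u=0$ if $\rho_i=0$.
3. For each $j$, store the integer vector $n_j$ nearest to $(W_ju+\tau_j)/h_j$. If $|W_ju|>2\sqrt{2k_j}$, store an overflow flag instead.

## 4 Analysis

### 4.1 Information loss without adaptation

The following statement applies to QRP with any decoder. Its proof is the familiar argument of hiding one bit at each scale (compare Kane et al., 2010).

**Proposition 1.** *Let $d\ge2$, let $B$ be a positive integer, and let $M$ be a $B$-bit sketch chosen independently of μ. There are a distribution μ on the unit circle and a $\gamma\le3\cdot10^{4B}$ with $D(K_\gamma,M)\ge1/20$.*

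*Proof.* Place $X$ at angle $\sum_{j=1}^{2B}\epsilon_j100^{-j}$, where the $\epsilon_j$ are independent fair bits. By the chain rule, there are an index $j$ and a value of the prefix $\epsilon_{<j}$ given which $(M,\omega)$ carries at most half a bit about $\epsilon_j$. Let μ be the law of $X$ given this prefix.

The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$. Hence $\mathbb E\operatorname{Var}(\epsilon_j\mid M,\omega)\ge1/16$ under μ. Let $x_0$ be the point with the given prefix followed by zeros, and take $\gamma=3\cdot100^j$. The unit-norm function $K_\gamma(\cdot,x_0)$ is within $0.02$ of $1-\epsilon_j$ on the support of μ. So the distortion is at least $(1/4-0.02)^2>1/20$. ∎

### 4.2 Minimax distortion

**Theorem 1 (One sketch for all kernels).** *For every $B\ge C$, every $d$ and every μ, there is a deterministic $B$-bit sketch $M$, depending on μ, such that*

$$D(K,M)\le\frac{A(K)+CL^{-1/5}\ln L}{2eL}\qquad\text{for all }K\in\mathcal K .$$

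**Theorem 2 (Lower bound for a known kernel).** *Let $B\ge1$, $d\ge\lceil2L\rceil+1$ and $K\in\mathcal K$. There is a μ under which every $B$-bit sketch, even one designed for μ and $K$, satisfies*

$$D(K,M)\ge\frac{A(K)}{2e(L+3)}.$$

For Gaussian kernels, both bounds are asymptotic to $1/(2e^2B\ln2)\approx0.0976/B$.

**Remark 1.** Theorem 1 also approximates kernel values. Let $T$ be the integral operator of $K$ on $L^2(\mu)$, which has trace 1. Let Π be conditional expectation given $M$. The block average $\hat K$ of $K$ has operator $\Pi T\Pi$. In the Hilbert–Schmidt inner product, $T-\Pi T\Pi$ is the orthogonal sum of $(I-\Pi)T$ and $\Pi T(I-\Pi)$. Each has squared norm at most $\|(I-\Pi)T^{1/2}\|_{\rm op}^2\operatorname{tr}T=D(K,M)$. One partition therefore gives $\mathbb E(K-\hat K)^2(X,X')\le(0.196+o(1))/B$ for every $K\in\mathcal K$.

Both proofs use the following expansion. For unit vectors $u,u'$ and $s=\gamma^2R^2$,

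$$K_\gamma(c+Ru,c+Ru')=\sum_{\ell\ge0}\frac{e^{-s}s^\ell}{\ell!}\langle u,u'\rangle^\ell.\tag{5}$$

*Proof of Theorem 2.* Let $m=\lceil2L\rceil$, and let $U$ be uniform on the unit sphere of $\mathbb R^{m+1}$. Put $X=RU$, where $R$ attains the maximum in (2). Every term of (5) is positive definite, and after mixing over γ the linear term has coefficient $A(K)$. By (3),

$$D(K,M)\ge A(K)\,\|\mathbb E\operatorname{Cov}(U\mid M,\omega)\|_{\rm op}\ge\frac{A(K)}{m+1}\,\mathbb E\big|U-\mathbb E[U\mid M,\omega]\big|^2.$$

A ball of radius $r$ contains $U$ with probability at most $r^m$. This holds because the ball contains the convex hull of the cap it cuts out, and surface area is monotone on convex bodies.

For each ω there are at most $e^L$ centroids. With $t_0=e^{-2L/m}\ge1/e$, the last expectation is therefore at least

$$\int_0^{t_0}\big(1-e^Lt^{m/2}\big)\,dt=\frac{t_0m}{m+2}.$$

Finally, $(m+1)(m+2)/m\le2L+6$. ∎

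For $K_\gamma$ this proof uses $R=1/\gamma$. When $\gamma\ge1$, the hard distribution can thus be placed on the unit sphere of $\mathbb R^{m+2}$. So the lower bound also covers the normalized data of Li and Li (2021a).

### 4.3 Geometry of the pieces

The first lemma shows that pieces much wider than the kernel can be ignored. This is what removes the dependence on the range of γ.

**Lemma 1.** *Under either rule, let $\gamma\ge0$, $t>0$ and $T=S_0\cup\bigcup_{i:\gamma\rho_i>t}S_i$. Then for all $g\in L^2(\mu)$,*

$$|\mathbb E[g1_T\varphi_\gamma(X)]|^2\le(\delta+e^{-t^2/2})\,\mathbb Eg^2 .$$

*Equivalently, $\mathbb E[f^21_T]\le(\delta+e^{-t^2/2})\|f\|_{K_\gamma}^2$ for all $f$.*

*Proof.* If $T=S_0$, apply (4) and use $\mu(S_0)\le\delta$. Otherwise let $i$ be the first index with $\gamma\rho_i>t$. The radii $\rho_i$ are nondecreasing, so the restriction of μ to $T$ is $\nu_i$. Every ball of radius $t/\gamma<\rho_i$ has $\nu_i$-mass below δ. Hence $\int K_\gamma(x,y)\,d\nu_i(y)\le\delta+e^{-t^2/2}$ for every $x$, and (4) applies. The second form follows by duality. ∎

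In the rest of this subsection we use Rule II with $\delta=L^{-2}$ and $L$ large. Write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $X\in S_i$. Call $S_i$ *spread* if $R_i>2\rho_i/L$. On a spread piece, put $V=(X-c_i)/R_i$ and $U=V/|V|$, with $U$ a fixed unit vector when $V=0$.

**Lemma 2.** *There are at most $L^{a+2}$ pieces, and $R_i\le2\rho_i$. On a spread piece, for every unit vector $v$ and $p\in\{3,4\}$,*

$$\mathbb E_i|U-V|^2\le Ca^{-2},\qquad\mathbb E_i|\langle U,v\rangle|^p\le Ca^{-p/2}.$$

*Proof.* If $\rho_i=0$, then $R_i=0$ and $\mu(S_i)\ge\delta$. Otherwise, comparison with the ball defining $\rho_i$ gives $1\ge\mu(S_i)\ge\delta(R_i/\rho_i)^a$. Thus $\mu(S_i)\ge L^{-a-2}$ and $R_i\le L^{2/a}\rho_i\le2\rho_i$.

Now let $S_i$ be spread. Every radius of at least $R_i/2$ competes in Rule II. So any ball of radius $\lambda R_i$ has $\mathbb P_i$-probability at most $\max(\lambda,1/2)^a$.

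Let $0\le t\le1$. If $|V|\le1$ and $\langle V,v\rangle\ge t$, then $|V-tv|^2\le1-t^2$. Taking $\lambda=1-t$ and $\lambda=\sqrt{1-t^2}$ in turn, we obtain

$$\mathbb P_i(1-|V|\ge t)\le e^{-at/2},\qquad\mathbb P_i(\langle V,v\rangle\ge t)\le e^{-at^2/2}.$$

Integrate these tails, using $|U-V|=1-|V|$ and $|\langle U,v\rangle|\le|\langle V,v\rangle|+|U-V|$. ∎

### 4.4 Coding the linear term

The next lemma is a fixed-length version of reverse water-filling (Cover and Thomas, 2006). Eldan (2020) gives related covariance bounds in terms of entropy. We use rejection sampling as in Harsha et al. (2010), and we separate heavy from light atoms as in Jain et al. (2022).

**Lemma 3.** *Let $U$ be a random vector in $\mathbb R^d$ with $|U|\le1$, and let $0<\eta\le1/C$. There is a deterministic map $Q$ with at most $\exp\big(\frac1{2e\eta}+2\eta^{-3/4}\big)$ values such that*

$$\mathbb E\operatorname{Cov}(U\mid Q(U))\preceq(\eta+C\eta^2)I .$$

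*Proof.* Rounding $U$ to an $\eta^2$-net of the unit ball changes the root mean squared error in any direction by at most $\eta^2$. So we may assume that $U$ has finite support.

*Step 1: a Gaussian channel.* Choose coordinates in which $\mathbb EUU^T=\operatorname{diag}(\eta\lambda_j)$, so that $\sum_j\lambda_j\le1/\eta$. Let $\mathcal J=\{j:\lambda_j>1\}$. For $j\in\mathcal J$, put $z_j=1-1/\lambda_j$ and

$$Y_j=\sqrt{z_j/\eta}\;U_j+G_j,\qquad\hat U_j=\sqrt{\eta z_j}\;Y_j,$$

where the $G_j$ are independent standard normals. For $j\notin\mathcal J$, put $\hat U_j=0$. The second moment matrix of $U-\hat U$ is diagonal. Its entries are $(1-z_j)^2\eta\lambda_j+\eta z_j=\eta$ on $\mathcal J$, and at most η elsewhere.

*Step 2: a likelihood bound for every input.* Put $\alpha=(e-1)/e^2$ and $\beta=1/e^2$, so that $\alpha+\beta=1/e$. Let $v_j=\max(1,z_j/\alpha)$. We claim that

$$\ln v_j+1/v_j-1\le\beta\lambda_j.\tag{6}$$

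This is clear when $v_j=1$. Otherwise we must show that

$$h(z)=\frac\beta{1-z}-\ln\frac z\alpha-\frac\alpha z+1\ge0\qquad\text{on }[\alpha,1).$$

The derivative $h'$ has the sign of the cubic $\beta z^2-(z-\alpha)(1-z)^2$. Its signs at $\alpha,\ 1/2,\ 1,\ +\infty$ are $+,-,+,-$, and its root in $(1/2,1)$ is $1-1/e$. So the minimum of $h$ is at α or at $1-1/e$. Since $h(\alpha)>0$ and $h(1-1/e)=0$, (6) follows.

Let $P_u$ be the law of $Y$ given $U=u$, and let $P_*=\bigotimes_{j\in\mathcal J}N(0,v_j)$. Write $\mathcal L_u=dP_u/dP_*$ and $b_j=\sqrt{z_j/\eta}\,u_j$. Under $P_u$,

$$\ln\mathcal L_u=\frac12\sum_{j\in\mathcal J}\Big(\ln v_j+\frac1{v_j}-1+\frac{b_j^2}{v_j}\Big)+\sum_{j\in\mathcal J}\Big(\frac{b_jG_j}{v_j}-\Big(1-\frac1{v_j}\Big)\frac{G_j^2-1}2\Big).$$

By (6) and $b_j^2/v_j\le\alpha u_j^2/\eta$, the first term is at most $(\beta+\alpha)/(2\eta)=1/(2e\eta)$.

The second term is a centered Gaussian polynomial of degree two, with variance at most $\sum b_j^2+|\mathcal J|/2\le2/\eta$. By hypercontractivity, the $L^8$ norm of such a polynomial is at most 7 times its $L^2$ norm (Janson, 1997, Chapter 5). Markov's inequality now gives, for every $u$,

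$$P_u(\mathcal L_u>H)\le C\eta^2,\qquad H=\exp\Big(\frac1{2e\eta}+\eta^{-3/4}\Big).$$

*Step 3: a finite message.* Let the seed ω list $N=\lceil H/\eta\rceil$ independent pairs $(Y^{(n)},t_n)$ with law $P_*\otimes\mathrm{Unif}[0,1]$. On input $u$, send the first $n$ with $t_n\le\mathcal L_u(Y^{(n)})/H\le1$. Send 0 if there is none.

Each trial succeeds with probability at least $1/(2H)$, so the failure probability is at most $e^{-1/(2\eta)}$. An accepted sample has law $P_u$ conditioned on $\mathcal L_u\le H$. The output is therefore within $C\eta^2$ of $P_u$ in total variation.

For a unit vector θ, estimate $\langle\theta,U\rangle$ by $\langle\theta,\hat U\rangle$, computed from the accepted sample and clipped to $[-1,1]$. Use 0 on failure. The squared loss is at most 4, so by Step 1 its mean is at most $\eta+C\eta^2$.

Conditional means do at least as well. Let $\bar u_\omega$ be the mean of $U$ over the inputs that send the same message as $u$. Put $Z(\omega,u)=(u-\bar u_\omega)(u-\bar u_\omega)^T$. Then

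$$\mathbb EZ(\omega,U)\preceq(\eta+C\eta^2)I,\qquad\|Z\|_F\le4.$$

*Step 4: removing the seed.* Let $n_0=\lceil\eta^{-4}\rceil$ and $p_u=\mathbb P(U=u)$. Give each atom with $p_u>\eta^4$ its own label. Draw independent seeds $\omega_1,\dots,\omega_{n_0}$. Assign each remaining atom an independent uniform index $\sigma(u)\in\{1,\dots,n_0\}$. Label it by $\sigma(u)$ together with its message under $\omega_{\sigma(u)}$.

The expected conditional covariance given the label is dominated by

$$\Sigma=\sum_{u:\,p_u\le\eta^4}p_uZ(\omega_{\sigma(u)},u).$$

We have $\mathbb E\Sigma\preceq(\eta+C\eta^2)I$. Conditioning on the seeds and decomposing the variance gives $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le16\eta^4+16/n_0$. So some realization has $\Sigma\preceq(\eta+C\eta^2)I$. It uses at most $n_0(N+2)$ labels, which is within the stated bound. ∎

### 4.5 Proof of Theorem 1

**The sketch.** Run Rule II with $\delta=L^{-2}$. Put $\xi=L^{-6/5}$, and define η by

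$$\frac1{2e\eta}=L-C_1L^{4/5}\ln L,$$

where $C_1$ is a large constant. The sketch records the index of the piece. On a spread piece it records two more items.

- The label $Q(U)$ from Lemma 3, applied under $\mathbb P_i$.
- The leading principal coordinates of $U\otimes U$, each rounded to a multiple of $1/L$. These are its coordinates along those eigenvectors of $\mathbb E_i[(U\otimes U)(U\otimes U)^T]$ whose eigenvalues exceed ξ.

By Lemma 2, the squares of all the eigenvalues sum to $\mathbb E_i\langle U,U'\rangle^4\le Ca^{-2}$. So at most $Ca^{-2}\xi^{-2}=CL^{4/5}$ coordinates are stored, and each lies in $[-1,1]$. The logarithm of the total number of labels is at most

$$\ln(L^{a+2}+1)+CL^{4/5}\ln(2L+3)+\frac1{2e\eta}+2\eta^{-3/4}.$$

This is at most $L$ when $C_1$ is large enough. The construction does not involve the kernel.

**One spread piece.** Fix an invisible $g$ with $\mathbb Eg^2\le1$. Put $p_i=\mu(S_i)$ and $g_i=(\mathbb E_ig^2)^{1/2}$, so that $\sum_ip_ig_i^2\le1$. The sketch determines $i$, so $g$ is also invisible under $\mathbb P_i$. In particular $\mathbb E_ig=0$. On a spread piece we claim that

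$$|\mathbb E_i[gU]|^2\le(\eta+C\xi)g_i^2,\qquad|\mathbb E_i[gU^{\otimes\ell}]|^2\le C\xi g_i^2\quad(\ell\ge2).\tag{7}$$

The first bound is the dual form of Lemma 3.

For $\ell=2$, the function $g$ is orthogonal to the rounded coordinates. The stored coordinates therefore contribute at most $CL^{4/5}L^{-2}g_i^2=C\xi g_i^2$. The remaining coordinates have second moment matrix at most $\xi I$, so they contribute at most $\xi g_i^2$.

For $\ell\ge3$, apply (4) on the unit sphere to $\langle u,u'\rangle^\ell$. By Lemma 2, the row integrals are at most $Ca^{-3/2}=C\xi$. This proves (7).

The coefficients in (5) sum to 1. Hence for every γ, with $s_i=\gamma^2R_i^2$,

$$|\mathbb E_i[g\,\varphi_\gamma(c_i+R_iU)]|^2\le(\eta s_ie^{-s_i}+C\xi)\,g_i^2.\tag{8}$$

**All pieces at one bandwidth.** Fix γ and put $t=2\sqrt{\ln L}$. We split $\mathbb E[g\varphi_\gamma(X)]$ into three parts.

- By Lemma 1, $S_0$ and the pieces with $\gamma\rho_i>t$ together contribute a vector of norm at most $\sqrt2/L$.
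- If $\gamma\rho_i\le t$ and $S_i$ is not spread, subtract the constant $\varphi_\gamma(c_i)$. This gives $|\mathbb E_i[g\varphi_\gamma(X)]|\le\gamma R_ig_i\le2tg_i/L$.
- If $\gamma\rho_i\le t$ and $S_i$ is spread, then $\gamma R_i\le2t$. By Lemma 2, replacing $X$ by $c_i+R_iU$ changes $\mathbb E_i[g\varphi_\gamma(X)]$ by at most $Ctg_i/a$. After this replacement, (8) applies.

The triangle inequality and Cauchy–Schwarz give

$$|\mathbb E[g\varphi_\gamma(X)]|\le\Big(\sum_{i\ge1}p_ig_i^2\,(\eta s_ie^{-s_i}+C\xi)\Big)^{1/2}+CtL^{-4/5}.$$

The first term is $O(L^{-1/2})$, and $tL^{-13/10}=O(\xi)$. Squaring, we get

$$\mathbb E[gg'K_\gamma(X,X')]\le\eta\sum_{i\ge1}p_ig_i^2\,\gamma^2R_i^2e^{-\gamma^2R_i^2}+C\xi .$$

**All kernels.** The numbers $p_i$, $g_i$ and $R_i$ do not depend on γ. Integrating against Ψ and using (2) and (3) gives $D(K,M)\le\eta A(K)+C\xi$. Since $\eta=(1+O(L^{-1/5}\ln L))/(2eL)$, the theorem follows. ∎

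### 4.6 Approximation error of anchored QRP

**Theorem 3.** *For every μ and $k\ge2$, anchored QRP stores at most $Ck$ bits per point, shares $O(kd)$ real numbers, and has $D(K,M)\le C/k$ for all $K\in\mathcal K$.*

As in Definition 1, the error for each $f$ is averaged over the seed. The proof gives explicit features for $K_\gamma$. They are products of two QRP-RFF-type features at bandwidth parameter $\gamma/\sqrt2$. Taking products lowers the variance on wide pieces, which is why the finer levels can use fewer projections.

*Proof.* There are at most $k$ anchors and $O(k)$ projections. A stored vector $n_j$ has norm at most $(2^{j+1}+1)\sqrt{2k_j}$. By a volume bound, it takes at most $(C2^j)^{2k_j}$ values. The number of bits is thus at most $\log_2(k+1)+\sum_j2k_j(j+C)\le Ck$.

By (3) and linearity in $K$, it suffices to treat $K_\gamma$. Let $\|f\|_{K_\gamma}\le1$, so that $|f|\le1$, and put $\tilde\gamma=\gamma/\sqrt2$. Let $w,w'$ be independent standard Gaussian vectors. Since $\tilde\gamma(w+w')\sim N(0,\gamma^2I)$, Bochner's representation gives

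$$f(x)=\mathbb E\big[\theta(w,w')\,e^{\mathrm i\tilde\gamma(w+w')^Tx}\big]$$

for a symmetric complex function θ with $\mathbb E|\theta|^2\le1$.

The *level* of $S_i$ is the least integer $j\ge0$ with $\gamma\rho_i\le2^j$. On $S_0$ and on pieces of level above $J$, predict zero. By Lemma 1 this costs at most $2/k$.

Now fix $x$ in a piece $S_i$ of level $j\le J$, and ignore overflow for the moment. Let $w_l$ be the rows of $W_j$, and let $q=h_jn_j-\tau_j$. Given $W_j$, the errors $q_l-w_l^Tu$ are independent and uniform on $[-h_j/2,h_j/2]$ (Schuchman, 1964). With $\operatorname{sinc}y=\sin y/y$, define

$$F_l=\frac{\exp\big(\mathrm i\tilde\gamma(w_l^Tc_i+\rho_iq_l)\big)}{\operatorname{sinc}(\tilde\gamma\rho_ih_j/2)},\qquad\hat f(x)=\frac1{k_j^2}\sum_{l\le k_j<l'}\theta(w_l,w_{l'})F_lF_{l'}.$$

Then $\mathbb E[F_l\mid w_l]=e^{\mathrm i\tilde\gamma w_l^Tx}$ and $|F_l|^2\le2$. In particular $\hat f(x)$ is unbiased.

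Put $f_w(x)=\mathbb E_{w'}[\theta(w,w')e^{\mathrm i\tilde\gamma w'^Tx}]$. Two summands of $\hat f$ with no common index are independent. Two summands with exactly one common index have covariance at most $2\mathbb E_w|f_w(x)|^2$. Each summand has variance at most 4. Therefore

$$\mathbb E_\omega|\hat f(x)-f(x)|^2\le\frac4{k_j}\,\mathbb E_w|f_w(x)|^2+\frac4{k_j^2}.\tag{9}$$

The function $f_w$ lies in the complexified Hilbert space of $K_{\tilde\gamma}$, with squared norm at most $\mathbb E_{w'}|\theta(w,w')|^2$. At level $j\ge1$ we have $\tilde\gamma\rho_i>2^{j-3/2}$. Lemma 1, applied to the real and imaginary parts, gives

$$\mathbb E\big[|f_w(X)|^2;\ X\text{ has level }j\big]\le2\big(1/k+e^{-4^j/16}\big).$$

This also holds for $j=0$, because the right side then exceeds 1.

On overflow, predict zero. By Gaussian concentration, overflow at level $j$ has probability at most $e^{-k_j}$. Integrating (9) over $x$, the total error is at most

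$$\frac2k+\sum_{j=0}^J\frac{8\cdot4^j}k\Big(\frac1k+e^{-4^j/16}\Big)+\frac{4\cdot16^J}{k^2}+e^{-k/4^J}.$$

Since $4^J\le8\ln k$, this is at most $C/k$. ∎

## 5 Discussions and Conclusions

A fixed number of bits cannot serve every bandwidth if the encoder ignores the data distribution. With $O(B)$ anchors, quantized random projections serve every bandwidth at the optimal rate $1/B$. With an unrestricted codebook, one sketch also attains the optimal leading constant for each nonconstant kernel in $\mathcal K$.

These results have limits. The constructions assume that μ is known, for example as the empirical distribution of the stored data. The errors are averages over μ, whereas Li and Li (2021a) also study errors that are uniform over all pairs. The sharp constant is asymptotic, and Theorem 1 is trivial for datasets with at most $2^B$ points. Theorem 3 is the relevant statement when the shared information must be small. We have not evaluated either scheme experimentally.

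Finally, our optimality is minimax. On a particular distribution, a sketch designed for one γ may still do better than a shared one. We leave open how large that gap can be.
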